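# How Flat Can a Good Predictor Be? Bayes Log Loss from Three Logit Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter can match the log loss of Bayes with far fewer than $K-1$ logit coordinates. We study $K$-state hidden Markov models that switch at rate $q\to0^+$, and predictors whose logits are an affine function of $r$ numbers. We prove that the least $r$ achieving $1+o(1)$ times the Bayes loss is the least dimension in which the transition graph can be drawn without crossings. It is one for a path, two for any other planar graph, and three otherwise, whatever the emissions and rates. With $L=\log(1/q)$, the least expected KL from the exact posterior is $\Theta(qL^2)$ below this dimension and $O(qL)$ from it onward. On the complete graph, the second order is sharp until $r=K-1$. The threshold comes from an exact variational formula for the leading loss under a constraint on the logits. For equally spaced Gaussians, every predictor in the plane occupied by the radial filter of Wen et al. loses a factor of at least $3(K-2)/\pi^2$. One more coordinate and a bias remove this factor. The results fix $K$ and do not address learning.

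## 1 Introduction

Recurrent predictors usually end in a linear layer and a softmax. If the state has fewer coordinates than there are classes, the logits lie in a flat of low dimension, however the state is updated. The exact filter of a $K$-state hidden Markov model (HMM) has $K-1$ logit coordinates available. How many does a good filter need?

The question is suggested by Wen et al. [1]. They compare exact Bayes with a radial filter in a Gaussian HMM with small switch probability $q$, and show that the expected KL between the two vanishes at a logarithmic horizon. One step of their proof observes that, on a block without switches, the radial logits stay in a plane. In fact they never leave one fixed plane, whatever the value of $K$. That paper gives no lower bound on dimension, and it leaves open when an internal mismatch must be paid for in loss. We settle this for mismatches that restrict the logits, with loss measured relative to Bayes.

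A relative measure is needed because the Bayes loss itself vanishes, at order $qL^2$ with $L=\log(1/q)$. Call a predictor *efficient* if its log loss is $1+o(1)$ times the Bayes loss. Equivalently, its expected KL from the exact posterior is $o(qL^2)$.

The answer has a statistical part and a geometric part. The statistical part computes the leading loss of the best constrained predictor. It depends only on how close each possible successor can come to the leading state while the leader keeps a given margin over all rivals. The geometric part shows that an affine readout pays nothing extra exactly when it can draw the transition graph without crossings. Thus three coordinates always suffice, and two suffice exactly for planar chains.

The lower bounds allow arbitrary computation on the whole history. The upper bounds can be realized by recurrences with the same number of state coordinates, although we do not control their Lipschitz constants.

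## 2 Related Work

**Filtering under rare switching.** Khasminskii and Zeitouni [2] found the sharp asymptotics, of order $qL$, of the least probability of misclassifying the state. Golubev [3] treated squared error, and Peres and Quas [4] the entropy rate of the observations. Our baseline, Theorem 5(i), is the log-loss counterpart of the formula in [2]. Linear recurrences on logits attain the order $qL$ in error probability [5, 6], with one coordinate per state. These works do not constrain the readout. Error probability cannot detect such a constraint, since one coordinate and a bias can put any state on top.

**The softmax bottleneck.** Low rank prevents exact representation of general conditional distributions [7], and Rauh [8] studies the worst-case divergence from small exponential families. The probabilities of the few most likely classes can nevertheless be represented [9, 10]. Closest to our geometry, Zucchet et al. [11] relate representation of all $k$-element supports to $k$-neighborly polytopes, a link also familiar for exponential families [12]. Our three-dimensional readout is the classical neighborly construction [13], and our planar readout is the power diagram of a circle packing [14].

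These are static results. A filtered posterior has full support, and the leading Bayes loss is incurred when the true state has posterior mass polynomially small in $q$. We determine which pairs of states must be represented, the exact price of failing to represent them, and the error that remains after success.

**Quickest detection.** Our lower bound adapts the change of measure that Lai [15] uses for detection delay. Our upper bound uses a likelihood ratio maximized over a finite window, an idea due to Willsky and Jones [16]. Here these tools control the whole profile of logit margins during the delay.

## 3 Problem Setup: Rare Switching and Affine Readouts

**Definition 1 (Rarely switching HMM).** Fix $K\ge2$ and an irreducible rate matrix $Q$ on $\{1,\dots,K\}$ with stationary law $\nu$. Assume that $Q_{ij}>0$ exactly when $Q_{ji}>0$. In that case write $i\sim j$; these pairs are the edges of the *transition graph* $G$. The chain $(S_t)_{t\ge1}$ is stationary with transition matrix $I+qQ$. Given the chain, the observations $X_t$ are independent with positive densities $f_{S_t}$, and
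$$0<D_{ij}:=D_{\rm KL}(f_i\Vert f_j)<\infty\qquad(i\ne j).$$
The exact filter is $p^E_t=\Pr(S_t\in\cdot\mid X_{1:t})$.

A predictor is a measurable logit vector $z=z(X_{1:t})\in\mathbb R^K$, taken modulo common shifts. Its loss is $\ell(z,k)=-\log\operatorname{softmax}(z)_k$. With the Bayes loss $e_t=\mathbb E[-\log p^E_t(S_t)]$,
$$\mathbb E\,\ell(z,S_t)=e_t+\mathbb E\,D_{\rm KL}(p^E_t\Vert\operatorname{softmax}z).\tag{1}$$

**Definition 2 (Readout).** A *readout of dimension* $r\ge1$ is a set
$$\mathcal Z=\{(\langle w_k,h\rangle+b_k)_{k\le K}:h\in\mathbb R^r\},\qquad w_k\in\mathbb R^r,\ b_k\in\mathbb R.$$
Let $\mathcal R_t(r)$ be the infimum of the expected KL in (1) over all such readouts and all predictors with values in them. Both may depend on $q$ and $t$.

Set
$$L=\log\frac1q,\qquad \rho=\max_{i\ne j}\int\sqrt{f_if_j}<1,\qquad N=\Big\lceil\frac{2L}{\log(1/\rho)}\Big\rceil,\qquad a_{ij}=\frac{\nu_iQ_{ij}}{D_{ji}}.$$
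Sums over $i\sim j$ run over ordered pairs. Limits are taken as $q\to0^+$, and constants may depend on $Q$ and the emissions.

Let $\dim G$ be the least $r$ such that $G$ embeds in $\mathbb R^r$. It equals $1$ for a path, $2$ for any other planar graph, and $3$ for a nonplanar graph.

## 4 Main Result and Proof Mechanism

**Definition 3 (Cost of a set of logits).** Write $M_i(z)=\min_{k\ne i}(z_i-z_k)$. For $\mathcal Z\subseteq\mathbb R^K$ and $y\ge0$, put
$$\kappa_{ij}(y)=\inf\{z_i-z_j:z\in\mathcal Z,\ M_i(z)\ge y\},\qquad J(\mathcal Z)=\sum_{i\sim j}a_{ij}\int_0^1\kappa_{ij}(y)\,dy,$$
with $\inf\emptyset=\infty$.

Each $\kappa_{ij}$ is nondecreasing, and $\kappa_{ij}(y)\ge y$. Equality holds for $\mathcal Z=\mathbb R^K$, whose cost is $J_B=\frac12\sum_{i\sim j}a_{ij}$. Let $J_r$ be the infimum of $J$ over readouts of dimension $r$.

**Theorem 4 (Exact price of a constraint on the logits).**

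**Setting.** In Definition 1, let $\mathfrak F$ be a nonempty collection of nonempty subsets of $\mathbb R^K$, closed under multiplication by positive scalars.

**Conclusion.** Uniformly in $t\ge N$,
$$\frac1{qL^2}\ \inf_{\mathcal Z\in\mathfrak F}\ \inf_{z(X_{1:t})\in\mathcal Z}\mathbb E\,\ell(z,S_t)\ \longrightarrow\ \inf_{\mathcal Z\in\mathfrak F}J(\mathcal Z)\in(0,\infty].$$

**Theorem 5 (The efficient dimension is the embedding dimension).**

**Setting.** Consider Definitions 1 and 2. All estimates are uniform in $t\ge N$.

**Conclusion.**

(i) The Bayes loss is $e_t=(J_B+o(1))\,qL^2$.

(ii) If $r\ge\dim G$, then $\mathcal R_t(r)=O(qL)$.

(iii) If $r<\dim G$, then $\mathcal R_t(r)=(J_r-J_B+o(1))\,qL^2$, where
$$\infty>J_r-J_B\ \ge\ \min_{\mathcal E}\sum_{\{i,j\}\in\mathcal E}\sqrt{a_{ij}a_{ji}}\ >0.$$
The minimum is over edge sets $\mathcal E$ whose removal leaves a graph that embeds in $\mathbb R^r$.

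(iv) If $G$ is complete and $r\le K-2$, then $\mathcal R_t(r)=\Omega(qL)$.

**Corollary 6 (Readouts without bias).** If $b=0$ is required, the least efficient dimension is $1$ for $K=2$, $2$ for other paths and for cycles, $3$ for other planar graphs, and $4$ for nonplanar graphs. The KL is again $O(qL)$ at that dimension.

**Logical separation.** Since $J_1<\infty$, one coordinate already gives vanishing KL at every horizon $t\ge N$. Vanishing KL therefore does not distinguish readouts. The transition graph appears only when the KL is compared with the Bayes loss.

**Mechanism.** Suppose the chain jumped from $i$ to $j$ exactly $n$ steps ago. The data favor this jump by a factor of about $e^{nD_{ji}}$, while the prior opposes it by about $e^L$. A good predictor must therefore still prefer $i$ to *every* rival by about $L-nD_{ji}$. Its loss is the gap to $j$ alone, so it pays nothing extra only if $j$ can be the runner-up to $i$.

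Now draw each state $k$ at $w_k$, with straight edges. Where two edges cross, the logit interpolated along one is always at most the logit interpolated along the other. The endpoints of the lower edge then cannot be leader and runner-up. Conversely, all but $O(q)$ of the expected posterior mass lies on a single edge, so representing the edges is enough.

**Scope.** The model is fixed before $q\to0^+$. For complete graphs, including the chain of [1], Theorem 5 gives the order of the least KL in every dimension (Table 1).

**Table 1. Least expected KL when every transition is allowed.**

| Readout dimension | $\mathcal R_t(r)$ | Loss divided by Bayes loss |
|---|---|---|
| $r=1,\ K\ge3$; or $r=2,\ K\ge5$ | $\Theta(qL^2)$ | tends to $J_r/J_B>1$ |
| $r=2,\ K=4$; or $3\le r\le K-2$ | $\Theta(qL)$ | $1+\Theta(1/L)$ |
| $r\ge K-1$ | $0$ | $1$ |

## 5 Recurrent Realization and Gaussian Specialization

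The lower bounds apply to every recurrence with $r$ state coordinates and an affine readout. The next statement transfers the upper bounds, so $\dim G$ is also the least efficient state dimension.

**Proposition 7 (Recurrent realization).** Fix $q$, a readout $\mathcal Z$ of dimension $r$, and $\varepsilon>0$. There is a recurrence $h_t=F(h_{t-1},X_t)$ in $\mathbb R^r$, with $F$ Lipschitz in its first argument, whose limiting expected KL as $t\to\infty$ is within $\varepsilon$ of that of the best $\mathcal Z$-valued predictors. The same holds with $S_{t+1}$ as the target in place of $S_t$.

Up to a shift of the time index, the model of [1] has $Q_{ij}=1/(K-1)$ and $f_k=\mathcal N(\mu_k,\sigma^2)$ with distinct means. Its score is $g(x)_k=\mu_kx/\sigma^2-\mu_k^2/(2\sigma^2)$. Any recurrence $z_{t+1}=\beta_tz_t+g(X_{t+1})$ with scalar gates $\beta_t$ and $z_0=0$ stays in the plane $\Pi=\operatorname{span}(\mu,\mu^2)$, where powers are coordinatewise. This includes the radial filter with any profile in place of tanh.

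**Corollary 8 (The radial plane and its repair).** Consider this Gaussian model with $K\ge4$.

(a) No predictor with logits in $\Pi$ is efficient. For equally spaced means, its loss is at least $\big(3(K-2)/\pi^2-o(1)\big)e_t$, uniformly in $t\ge N$.

(b) For some constant $C$, there is a Borel map $T_q$ on the flat $-CL\mu^4+\operatorname{span}(\mu,\mu^2,\mu^3)$ such that the suitably initialized filter $z_{t+1}=T_q(z_t)+g(X_{t+1})$ satisfies
$$\limsup_{t\to\infty}\mathbb E\,D_{\rm KL}(p^E_t\Vert\operatorname{softmax}z_t)=O(qL).$$

**An example with three states.** Take three equally spaced means and $r=1$, so that $a_{12}=a_{23}=a$ and $a_{13}=a/4$. In a readout of finite cost, some $w_k$ lies strictly between the other two. Then $z_k=(1-s)z_i+sz_j+\delta$ with $0<s<1$. Since $M_k\le\delta$, finite cost requires $\delta\ge1$. On $[0,1]$,
$$\kappa_{ij}(y)=\frac{y+\delta}{s},\qquad\kappa_{ji}(y)=\frac{y+\delta}{1-s},$$
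and the other four functions equal $y$. The optimum has $\delta=1$, $s=\frac12$ and $k=2$. It gives $J_1=14a/4$, against $J_B=9a/4$. The best predictor with one coordinate therefore has asymptotically $14/9$ times the Bayes loss.

## 6 Limitations

The constants are not uniform in $K$ or in nearly equal emissions. The classification assumes that every transition can be reversed. The constant $J_r$ is a finite-dimensional infimum, which we have not evaluated in general, and the order $qL$ is shown to be sharp only for complete graphs.

The recurrences in Section 5 encode finite automata, with no bound on their precision or Lipschitz constants. The loss scores the hidden state, as in [1], and not the next observation. Nothing here shows that training finds an efficient readout.

## 7 Conclusion

Under rare switching, a filter matches the Bayes log loss only if every possible successor can be the runner-up to the current state. For affine readouts, this requirement turns the efficient dimension into a topological invariant of the transition graph, which never exceeds three. The plane of the radial filter fails the requirement once $K\ge4$. The growth of $J_2/J_B$ with $K$, and the classification for one-way transitions, remain open.

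### Reproducibility statement

There are no experiments. Appendix B proves all results. Apart from textbook facts, it uses only the circle packing theorem, which is stated where it is applied.

## Appendix A. Proof Roadmap

**Dependency order.** Section B.1 conditions on the last $N$ hidden states. Section B.2 proves the lower half of Theorem 4 by a change of measure. Section B.3 analyzes a fitted path with at most one switch, and Section B.4 uses it for the upper half. Sections B.5 and B.6 contain the geometry and use no probability. Section B.7 joins the two parts to prove Theorem 5, and Section B.8 derives the remaining statements.

## Appendix B. Proofs of the Main Results

### B.1 Preliminaries

Fix $t\ge N$ and call $\{t-N+1,\dots,t\}$ the *window*. Let $A_i$ be the event that the chain equals $i$ throughout the window. For $i\sim j$ and $1\le n<N$, let $A_{ij,n}$ be the event that it equals $i$ at the first $N-n$ positions and $j$ at the last $n$. Uniformly in $n$ and $t$,
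$$\Pr(A_i)=(1+o(1))\nu_i,\qquad\Pr(A_{ij,n})=(1+o(1))\,q\nu_iQ_{ij}.\tag{2}$$
Two or more switches in the window have probability $O(q^2N^2)$.

Write $P_i$ and $P_{ij,n}$ for the conditional laws of $X_{1:t}$ given these events. By the Markov property, they agree on $X_{1:t-n}$, and
$$\frac{dP_{ij,n}}{dP_i}=e^{\Lambda_n},\qquad\Lambda_n=\sum_{s=t-n+1}^t\log\frac{f_j(X_s)}{f_i(X_s)}.\tag{3}$$
Under $P_{ij,n}$ the summands are i.i.d. with mean $D_{ji}$. Since $N=O(L)$, the law of large numbers gives, for every $\varepsilon>0$,
$$\max_{n<N}P_{ij,n}\big(|\Lambda_n-nD_{ji}|>\varepsilon L\big)\to0.\tag{4}$$
Jensen's inequality gives $D_{ji}\ge2\log(1/\rho)$, so $N\ge4L/D_{ji}$. Also $\rho^N\le q^2$.

### B.2 Lower bound in Theorem 4

Let $J_*=\inf_{\mathfrak F}J$. Fix $B<\infty$ and $0<\varepsilon<1/3$. Consider a predictor with values in some $\mathcal Z\in\mathfrak F$ and with $\mathbb E\,\ell(z,S_t)\le BqL^2$. All estimates below are uniform over such predictors and sets.

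If $y\ge0$ and $M_i(z)<y$, then $\ell(z,i)\ge\log(1+e^{-y})\ge e^{-y}/2$. Markov's inequality and (2) give
$$P_i(M_i(z)<y)\le CBe^{y}qL^2.$$
Fix $i\sim j$, write $D=D_{ji}$, and put $y_n=(1-2\varepsilon)L-nD$. Every $n\ge1$ with $y_n\ge0$ is smaller than $N$. Uniformly over these $n$, (3) and (4) give
$$P_{ij,n}(M_i(z)<y_n)\le o(1)+e^{nD+\varepsilon L}\,CBe^{y_n}qL^2=o(1)+CBL^2e^{-\varepsilon L}=o(1).$$
When $M_i(z)\ge y_n$, we have $\ell(z,j)\ge z_i-z_j\ge\kappa_{ij}(y_n)$.

Put $\lambda=(1-3\varepsilon)L$, so that $y_1\ge\lambda$ for small $q$. Since $\kappa_{ij}$ is nondecreasing,
$$\sum_{n\ge1:\,y_n\ge0}\kappa_{ij}(y_n)\ge\frac1D\int_0^{\lambda}\kappa_{ij}(y)\,dy=\frac{\lambda^2}D\int_0^1\tilde\kappa_{ij}(y)\,dy,$$
where $\tilde\kappa$ is computed for $\lambda^{-1}\mathcal Z\in\mathfrak F$. Summing over the disjoint events $A_{ij,n}$ yields
$$\mathbb E\,\ell(z,S_t)\ge(1-o(1))(1-3\varepsilon)^2J_*\,qL^2.$$
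The lower limit in Theorem 4 is therefore at least $\min\{B,(1-3\varepsilon)^2J_*\}$. Let $B\to\infty$ and $\varepsilon\to0$. $\square$

### B.3 Fitting one switch

A *candidate* $\omega=(k,l,m)$, with $k\sim l$ and $0\le m<N$, is the path on the window equal to $k$ at the first $N-m$ positions and $l$ at the last $m$. There are at most $K^2N$ candidates. Let $(\hat k,\hat l,\hat m)$ maximize the likelihood of the observations in the window, with ties broken by a fixed rule. Let $W\ge0$ be its log likelihood ratio against the constant path $\hat k$.

When the true path has at most one switch, it is a candidate. Let $\Delta_\omega$ be the log likelihood ratio of $\omega$ against it, and let $d(\omega)$ be their Hamming distance. Conditional on the true path,
$$\mathbb Ee^{\Delta_\omega}=1,\qquad\mathbb Ee^{\Delta_\omega/2}\le\rho^{d(\omega)}.\tag{5}$$
In particular, $\omega$ is selected with probability at most $\rho^{d(\omega)}$. Put $Y=\max_\omega\Delta_\omega\ge0$ and $\theta=L+\sqrt L$.

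**Lemma 9 (The fitted edge).**

(a) Under $P_i$, we have $\mathbb Ee^Y\le K^2N$. Outside an event of probability $O(Ne^{-\theta})$, either $\hat k=i$ and $W=Y<\theta$, or $\hat l=i$ and $W\ge\theta$.

(b) Under $P_{ij,n}$, outside an event of probability at most $K^2N\rho^{\min(n,N-n)}$, we have $(\hat k,\hat l)=(i,j)$ and $W\ge\Lambda_n$.

(c) $\Pr(S_t\notin\{\hat k,\hat l\})=O(q)$.

*Proof.* (a) The moment bound follows from (5), and it gives $P_i(Y\ge\theta)\le K^2Ne^{-\theta}$. By (5), the probability that some candidate avoiding $i$ has $\Delta_\omega>-\theta$ is at most $K^2Ne^{\theta/2}\rho^N=O(Ne^{-\theta})$. Exclude both events. If $\hat k=i$, then $W=Y<\theta$. Otherwise the selected path, which has $\Delta_\omega\ge0$, must still visit $i$, so $\hat l=i$. The constant path $\hat k$ then avoids $i$, so $W\ge\theta$.

(b) Let $(k,l)\ne(i,j)$. Suppose $m\le n$. If $k\ne i$, the first $N-n$ positions are wrong. If $k=i$, the candidate avoids $j$, so the last $n$ positions are wrong. The case $m>n$ is symmetric. Thus $d(\omega)\ge\min(n,N-n)$, and a union bound applies. When $\hat k=i$, comparison with the true path gives $W\ge\Lambda_n$.

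(c) Windows with no switch contribute at most $K^2N\rho^N=o(q)$, and windows with several switches contribute $o(q)$. Under $P_{ij,n}$, a candidate with $j\notin\{k,l\}$ is wrong at the last $n$ positions. Since $k\ne l$, one of these two states lies outside $\{i,j\}$ and is wrong wherever it is used. Hence $d(\omega)\ge\max\{n,\min(m,N-m)\}$. The error probability is therefore at most
$$2K^2\sum_{m\ge0}\rho^{\max(n,m)}\le Cn\rho^n.$$
This is summable in $n$, and each $A_{ij,n}$ has probability $O(q)$. $\square$

### B.4 Upper bound in Theorem 4

Fix $\mathcal Z\in\mathfrak F$ with $J(\mathcal Z)<\infty$, and an integer $d\ge2$. By monotonicity, $\kappa_{ij}(y)<\infty$ for $i\sim j$ and $y<1$. For $1\le u\le d-1$, choose $z^{ij,u}\in\mathcal Z$ with
$$M_i(z^{ij,u})\ge u/d,\qquad z^{ij,u}_i-z^{ij,u}_j\le\kappa_{ij}(u/d)+1/d.$$
Put $\lambda=\theta d/(d-1)$, and define a predictor with values in $\lambda\mathcal Z\in\mathfrak F$ by
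$$z=\begin{cases}\lambda z^{\hat k\hat l,u},\quad u=\lceil(d-1)(1-W/\theta)\rceil,&W<\theta,\\[2pt] \lambda z^{\hat l\hat k,d-1},&W\ge\theta.\end{cases}$$
In the first case $M_{\hat k}(z)\ge\theta-W$, and in the second $M_{\hat l}(z)\ge\theta$. Only finitely many vectors were chosen, so the loss never exceeds $BL$, where $B$ depends on $\mathcal Z$ and $d$. Windows with several switches therefore contribute $o(q)$.

*No switch.* On the good event of Lemma 9(a), $M_i(z)\ge\theta-Y$, so $\ell(z,i)\le Ke^{Y-\theta}$. The expected loss under $P_i$ is thus $O(LNe^{-\theta})=o(q)$.

*One switch.* Fix $i\sim j$ and write $D=D_{ji}$. Define
$$\psi(x)=\kappa_{ij}\big(\lceil(d-1)(1-x)\rceil/d\big)+1/d\quad(0\le x<1),\qquad\psi(x)=0\quad(x\ge1).$$
This function is bounded and nonincreasing. If $(\hat k,\hat l)=(i,j)$, then
$$\ell(z,j)\le\max_kz_k-z_j+\log K\le\lambda\psi(W/\theta)+\log K.$$
By Lemma 9(b) and (4), both $(\hat k,\hat l)=(i,j)$ and $W\ge(n-\varepsilon L)D$ hold with probability $1-o(1)$, uniformly for $\varepsilon L\le n\le N-\varepsilon L$. Use the bound $BL$ in all other cases, and compare the sum over $n$ with an integral:
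$$\sum_{n<N}\mathbb E_{ij,n}\,\ell(z,j)\le\frac{\lambda\theta}D\int_0^1\psi+2\varepsilon BL^2+o(L^2).$$
Monotonicity of $\kappa_{ij}$ gives
$$\int_0^1\psi=\frac1{d-1}\sum_{u=1}^{d-1}\kappa_{ij}(u/d)+\frac1d\le\frac d{d-1}\int_0^1\kappa_{ij}+\frac1d.$$
Weight these bounds by (2) and divide by $qL^2$. Let $q\to0$, then $\varepsilon\to0$, then $d\to\infty$. The upper limit in Theorem 4 is at most $J(\mathcal Z)$, which completes its proof. $\square$

### B.5 Readouts that expose every edge

A readout *exposes* $G$ if the $w_k$ are distinct and, for each edge $\{i,j\}$, it contains a vector $z^{ij}$ with $z^{ij}_i=z^{ij}_j>z^{ij}_k$ for all $k\notin\{i,j\}$.

**Lemma 10 (Three constructions).** Some readout of dimension $\dim G$ exposes $G$.

*Proof.* For a path, label the states in order and take $z_k=hk-k^2$. At $h=2i+1$, this equals $-(k-i)(k-i-1)$ up to a common shift. It exposes $\{i,i+1\}$.

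For planar $G$, the circle packing theorem [14] provides closed discs in $\mathbb R^2$ with disjoint interiors, one for each vertex, that are tangent exactly when the vertices are adjacent. Let the centers be $c_k$ and the radii $s_k$, and take
$$z_k=2\langle c_k,h\rangle+s_k^2-|c_k|^2.$$
Up to a common shift, $z_k=s_k^2-|h-c_k|^2$. Let $h$ be the point where discs $i$ and $j$ touch. No third disc contains it, since that disc would overlap one of the two. Hence $z_i=z_j=0>z_k$.

For arbitrary $G$, choose distinct reals $x_k$ and take $w_k=(x_k,x_k^2,x_k^3)$ and $b_k=-x_k^4$. Up to a common shift, this readout contains $z_k=-(x_k-x_i)^2(x_k-x_j)^2$. $\square$

**Lemma 11 (Approximation near an edge).** Suppose $\mathcal Z$ exposes $G$. There are constants $C,C'$ such that, for every $L\ge1$, every positive probability vector $p$, and every edge $\{i,j\}$, some $z\in CL\cdot\mathcal Z$, measurable in $p$, satisfies
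$$D_{\rm KL}(p\Vert\operatorname{softmax}z)\le Kq^2+C'L\,(1-p_i-p_j).$$

*Proof.* Assume $p_i\ge p_j$, and put $y=\min\{\log(p_i/p_j),2L\}$. Fix $v$ with $\langle w_i-w_j,v\rangle=1$, and set
$$z_k=CLz^{ij}_k+y\langle w_k,v\rangle.$$
Then $z\in CL\cdot\mathcal Z$ and $z_i-z_j=y$. For large enough $C$, every other $k$ has $2L\le z_i-z_k=O(L)$.

Let $p'=\operatorname{softmax}z$. Since $e^{-y}\le p_j/p_i+q^2$, we have $1/p_i'\le1+p_j/p_i+Kq^2$. Hence
$$\frac{p_j}{p_j'}\le\frac{p_i}{p_i'}\le1+Kq^2.$$
These two coordinates contribute at most $Kq^2$ to the KL. Each other coordinate contributes at most $p_k\log(1/p_k')\le C'Lp_k$. $\square$

### B.6 Crossings force a cost

Call a pair $\{i,j\}$ *hidden* in $\mathcal Z$ if some $s\in(0,1)$ satisfies
$$(1-s)z_i+sz_j\le\max_{k\notin\{i,j\}}z_k\qquad\text{for all }z\in\mathcal Z.\tag{6}$$

**Lemma 12 (Hidden edges).** Let $\mathcal Z$ be a readout of dimension $r$ with $J(\mathcal Z)<\infty$, and let $\mathcal E$ be the set of hidden edges of $G$. Then $G-\mathcal E$ embeds in $\mathbb R^r$, and
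$$J(\mathcal Z)-J_B\ge\sum_{\{i,j\}\in\mathcal E}\sqrt{a_{ij}a_{ji}}.$$

*Proof.* If (6) holds and $M_i(z)\ge y$, then $s(z_i-z_j)\ge y$. Thus $\kappa_{ij}(y)\ge y/s$, and likewise $\kappa_{ji}(y)\ge y/(1-s)$. This edge contributes at least
$$\frac12\Big(a_{ij}\frac{1-s}s+a_{ji}\frac s{1-s}\Big)\ge\sqrt{a_{ij}a_{ji}}$$
to $J(\mathcal Z)-J_B$. Every other edge contributes a nonnegative amount.

For the embedding we use the following observation. If $\sum_k\gamma_k=0$ and $\sum_k\gamma_kw_k=0$, then $\sum_k\gamma_kz_k$ is constant on $\mathcal Z$.

Finite cost implies that each state is the strict maximizer of some $z\in\mathcal Z$. The $w_k$ are therefore distinct, since $w_k=w_l$ would make $z_k-z_l$ constant. Draw each edge as the segment between its endpoints.

Suppose $w_k=(1-s)w_i+sw_j$ with $0<s<1$. Then $z_k-(1-s)z_i-sz_j$ is constant. It is positive where $k$ is the strict maximizer, so $\{i,j\}$ is hidden. Hence no edge of $G-\mathcal E$ has a vertex in its relative interior. In particular, two such edges with a common endpoint meet only there.

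Suppose two edges with four distinct endpoints meet at a point interior to both:
$$(1-s)w_i+sw_j=(1-s')w_k+s'w_l.$$
Then $(1-s)z_i+sz_j-(1-s')z_k-s'z_l$ is constant. If the constant is nonpositive, $\{i,j\}$ is hidden. Otherwise $\{k,l\}$ is hidden. The drawing of $G-\mathcal E$ is therefore an embedding. $\square$

### B.7 Completion of Theorem 5

*Part (i).* Apply Theorem 4 with $\mathfrak F=\{\mathbb R^K\}$.

*Part (ii).* Take the readout of Lemma 10, adding zero coordinates if $r>\dim G$. Apply Lemma 11 to $p=p^E_t$ and the edge $\{\hat k,\hat l\}$. This edge is a function of $X_{1:t}$, so Lemma 9(c) gives
$$\mathbb E\big[1-p^E_t(\hat k)-p^E_t(\hat l)\big]=\Pr(S_t\notin\{\hat k,\hat l\})=O(q).$$
The expected KL is thus $O(qL)$.

*Part (iii).* Readouts of dimension $r$ are closed under positive scaling, so Theorem 4, part (i) and (1) give the expansion. The readout $z_k=hk-k^2$ attains $M_i=1$ at $h=2i$, so $J_r\le J_1<\infty$. Lemma 12 gives the lower bound. It is positive because $\mathcal E$ cannot be empty when $r<\dim G$.

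*Part (iv).* Fix a readout and a predictor, with output $p'=\operatorname{softmax}z$. Since $r+1<K$, there is $\gamma$ with $\|\gamma\|_\infty=1$, $\sum\gamma_k=0$ and $\sum\gamma_kw_k=0$. Then $\sum_k\gamma_k\log p_k'$ equals a deterministic constant $\delta$. Because $\max\gamma-\min\gamma\ge1$, some $i$ satisfies $|L\gamma_i-\delta|\ge L/2$.

Work under $P_i$. By part (i),
$$\mathbb E_i[1-p^E_t(i)]\le e_t/\Pr(A_i)=O(qL^2),$$
so $1-p^E_t(i)\le qL^3$ with probability $1-o(1)$. Since $G$ is complete, every entry of $I+qQ$ is at least $cq$. Bayes' rule then gives
$$p^E_t(k)\ge cq\,\frac{f_k(X_t)}{\max_lf_l(X_t)}.$$
Thus, for some $c'>0$, the bounds $1-p^E_t(i)\le qL^3$ and $\min_kp^E_t(k)\ge c'q$ hold together with probability at least $1/2$. On that event,
$$\sum_k\gamma_k\log p^E_t(k)=L\gamma_i+O(\log L).$$
Consequently the numbers $x_k=\log(p^E_t(k)/p_k')$ satisfy $\sum_k|x_k|\ge L/3$ for small $q$. Using $x-1+e^{-x}\ge\max\{0,|x|-1\}$,
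$$D_{\rm KL}(p^E_t\Vert p')=\sum_kp^E_t(k)\,(x_k-1+e^{-x_k})\ge c'q\Big(\frac L{3K}-1\Big).$$
Multiplying by $\Pr(A_i)/2$ proves the claim. The constants do not depend on the readout. $\square$

### B.8 Proofs of the remaining statements

*Proof of Corollary 6.* For $K=2$, the weights $\pm1$ expose $G$. The vertices of a regular polygon expose a cycle or a longer path. In the other cases, append $b_k$ to $w_k$ in Lemma 10. The proof of Theorem 5(ii) now gives KL of order at most $qL$.

Conversely, suppose $b=0$ and $J(\mathcal Z)<\infty$. Each state is a strict maximizer somewhere, so the $w_k$ are the distinct vertices of a polytope $P$ of dimension at most $r$.

If $w_i,w_j$ do not span an edge of $P$, their midpoint is a convex combination of vertices that gives positive weight to a third vertex. Collect the terms in $w_i,w_j$ on one side and normalize. This places some point $(1-s)w_i+sw_j$ in the convex hull of the other vertices. Since $w_i$ and $w_j$ are extreme points, $0<s<1$, and the pair is hidden.

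By Lemma 12, either $J(\mathcal Z)\ge J_B+\min_{i\sim j}\sqrt{a_{ij}a_{ji}}$, or $G$ is a connected spanning subgraph of the graph of $P$. In dimensions $1$, $2$ and $3$, that graph is respectively a single edge, a cycle, and a planar graph. Theorem 4, applied to readouts without bias, completes the proof. $\square$

*Proof of Proposition 7.* Let $v_t$ be the infimum of the expected loss of $\mathcal Z$-valued predictors at time $t$. By stationarity, $v_t$ and $e_t$ decrease to limits $v_\infty$ and $e_\infty$. Choose $n$ and a function $h(X_{1:n})\in\mathbb R^r$ whose expected loss is below $v_\infty+\varepsilon$.

The following three modifications preserve this strict inequality.

1. Replace $h$ by $0$ where $|h|$ is very large, so that $h$ is bounded.
2. Approximate $h$ in $L^1$ by a function of the word $(\chi(X_1),\dots,\chi(X_n))$, where $\chi$ is measurable and takes finitely many values. This is possible because rectangles generate the product $\sigma$-field. The loss changes little because it is Lipschitz in $h$.
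3. Perturb the finitely many values so that different words have different last coordinates.

Let $h_t$ be the value assigned to the last $n$ symbols, starting from any word. Then $h_{t-1}$ and $\chi(X_t)$ determine $h_t$. For each symbol this defines a map on a finite subset of $\mathbb R^r$, which extends to a Lipschitz map on $\mathbb R^r$. For $t\ge n$, stationarity and (1) bound the expected KL by $v_\infty-e_\infty+\varepsilon$. The argument is unchanged for the target $S_{t+1}$. $\square$

*Proof of Corollary 8.* (a) The plane $\Pi$ is a readout of dimension two without bias. The complete graph on $K\ge4$ vertices is neither a path nor a cycle, so Corollary 6 gives the first claim.

For equally spaced means, $a_{ij}=a/(i-j)^2$ for a constant $a$. Fix $1<i<K$. Every $z\in\Pi$ satisfies $z_i-z_{i+n}=Un^2-Vn$ for some $U,V$. If $M_i(z)\ge y$, the cases $n=\pm1$ give $U\ge y+|V|$. Hence $\kappa_{i,i+n}(y)\ge n^2y$. It follows that
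$$J(\Pi)\ge\frac{a(K-2)(K-1)}2,\qquad J_B=a\sum_{n=1}^{K-1}\frac{K-n}{n^2}\le\frac{a(K-1)\pi^2}6.$$
Apply Theorem 4 with $\mathfrak F=\{\Pi\}$.

(b) Use the third readout of Lemma 10 with $x_k=\mu_k$. Its multiple by $CL$ is the stated flat. Let $\bar p_t=\Pr(S_{t+1}\in\cdot\mid X_{1:t})$. Lemma 9(c) and $\Pr(S_{t+1}\ne S_t)=O(q)$ show that $\bar p_t$ has expected mass $O(q)$ outside $\{\hat k,\hat l\}$. Lemma 11 and Proposition 7 therefore give a recurrence $\bar z_t$ in this flat with
$$\limsup_t\mathbb E\,D_{\rm KL}(\bar p_t\Vert\operatorname{softmax}\bar z_t)=O(qL).$$
By construction, its finitely many values have distinct coefficients of $\mu^3$. These coefficients are well defined because $1,\mu,\mu^2,\mu^3$ are linearly independent for $K\ge4$.

Set $z_{t+1}=\bar z_t+g(X_{t+1})$. Adding the score leaves the coefficient of $\mu^3$ unchanged, so $z_{t+1}$ determines $\bar z_t$. The coefficient of $\mu$ then determines $X_{t+1}$, and hence $\bar z_{t+1}$. This defines a Borel map with $T_q(z_{t+1})=\bar z_{t+1}$; extend it by a constant elsewhere.

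Finally, $p^E_{t+1}$ and $\operatorname{softmax}z_{t+1}$ are the posteriors obtained from the priors $\bar p_t$ and $\operatorname{softmax}\bar z_t$ under the same likelihood. By the chain rule for KL, their expected divergence is at most that of the priors. $\square$
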